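# Near-Optimal Model-Free Imitation Learning from Observation Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed for Imitation Learning from Observations alone (ILfO) in large MDPs with arbitrary unknown dynamics. The algorithm FAIL of Sun, Vemula, Boots and Bagnell (2019) takes a policy class $\Pi$ and a discriminator class $\mathcal F$. With horizon $H$ and $K$ actions, its guarantee for accuracy $\epsilon$ requires $\tilde O(H^4K\log(|\Pi||\mathcal F|)/\epsilon^2)$ demonstrations and $H$ times as many episodes. Under the same statistical assumptions, we give a model-free algorithm that needs $\tilde O(\log|\mathcal F|/\epsilon^2+H\log|\mathcal F|/\epsilon)$ demonstrations and $\tilde O(H^2K\log(|\Pi||\mathcal F|)/\epsilon^2)$ episodes. The number of demonstrations does not depend on $K$ or $\Pi$, and its $1/\epsilon^2$ term does not depend on $H$. We also prove that all three terms are necessary, up to logarithmic factors, for every learner with a subexponential episode budget.

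## 1 Introduction

In Imitation Learning (IL), a learner tries to perform as well as an expert without seeing the cost function. In ILfO the expert's actions are hidden too. The learner sees the expert's observation sequences and must find out, by acting in the environment, which actions produce them. It therefore spends two resources: *demonstrations* from the expert and *episodes* of its own.

Sun et al. (2019) showed that polynomially many of each suffice, however large the observation space is. Their algorithm, Forward Adversarial Imitation Learning (FAIL), assumes that the expert's policy and value function are realizable. It pays for the inherent Bellman error of the discriminators under the expert's policy, and needs no other condition on the dynamics. Later algorithms need fewer demonstrations, but use expert actions, known dynamics, or structure that permits systematic exploration (Section 6). To our knowledge, no better rate has been published under the assumptions of FAIL.

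In this work we determine the optimal rate up to logarithmic factors. The table lists what is needed for excess cost $\epsilon$ plus the approximation term. Here $\Lambda=\log(|\Pi||\mathcal F|)$, and constants and other logarithms are omitted.

| | Demonstrations | Episodes | Approximation term |
|---|---|---|---|
| Main theorem of Sun et al. | $H^4K\Lambda/\epsilon^2$ | $H^5K\Lambda/\epsilon^2$ | $H^2\epsilon'_{\rm be}$ |
| Their recursion, read at step $H$ | $H^2K\Lambda/\epsilon^2$ | $H^3K\Lambda/\epsilon^2$ | $H\epsilon'_{\rm be}$ |
| **Theorem 3.3** | $\log\lvert\mathcal F\rvert\,(1/\epsilon^2+H/\epsilon)$ | $H^2K\Lambda/\epsilon^2$ | $H\epsilon'_{\rm be}$ |

Sun et al. do not state the second row. It follows from their proof because the cost is terminal, so we treat it as the baseline.

FAIL pays a square-root estimation error at every step, for both sources of data. Our algorithm also makes a single forward pass, but it scores discriminators so that these errors cancel or are absorbed along the horizon (Section 3). Section 4 gives matching lower bounds for both resources. Section 5 shows that when the cost is known, $\tilde O(H\log|\mathcal F|/\epsilon)$ demonstrations suffice, even for a stochastic expert.

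The improvement is statistical. Our algorithm enumerates the function classes and does not retain the oracle efficiency of FAIL.

## 2 Preliminaries

We use the model of Sun et al. (2019). There are finite observation spaces $\mathcal X_1,\dots,\mathcal X_H$ of arbitrary size, $K$ actions, an initial distribution $\rho$, a Markov transition kernel $P$, and a terminal cost $c^\star:\mathcal X_H\to[0,1]$. A policy $\boldsymbol\pi=(\pi_h)_h$ induces distributions $\mu_h^{\boldsymbol\pi}$ on $\mathcal X_h$ and has cost $J(\boldsymbol\pi)=\mathbb E_{\mu_H^{\boldsymbol\pi}}c^\star$.

The expert $\boldsymbol\pi^\star$ is Markov and may be stochastic or suboptimal. Its distributions are $\mu_h^\star$, and $\mathbb E_\star$ denotes expectation over its trajectory. Its Bellman operator and value functions are
$$(\Gamma_hg)(x)=\mathbb E_{a\sim\pi_h^\star(\cdot|x),\,x'\sim P_{x,a}}\,g(x'),\qquad V_H^\star=c^\star,\qquad V_h^\star=\Gamma_hV_{h+1}^\star .$$

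A demonstration is an independent expert sequence $(x_1,\dots,x_H)$. The learner may also run episodes from $\rho$. It does not know $P$ or $\rho$, observes no costs, and cannot query the expert.

**Notation.** Inside an expectation, a function on $\mathcal X_h$ is evaluated at $x_h$. We add a dummy observation $x_0$, with $\mathcal F_0=\{0\}$ and $\Gamma_0g=\mathbb E_\rho g$. For a function $g$ on $\mathcal X_{h+1}$, let
$$\Delta_g=g(x_{h+1})-\Gamma_hg(x_h),\qquad \mathrm{Var}_hg=\Gamma_h(g^2)-(\Gamma_hg)^2,\qquad \sigma_h^2(g)=\mathbb E_\star\Delta_g^2 .$$

### 2.1 Assumptions

**Assumption 2.1 (Realizability).** The learner has finite policy classes $\Pi_h$ and finite classes $\mathcal F_h$ of functions $\mathcal X_h\to[-1,1]$, with $\pi_h^\star\in\Pi_h$ and $V_h^\star\in\mathcal F_h$ for all $h$.

This is the assumption of Sun et al., except that $\mathcal F_h$ need not be symmetric. Write $|\Pi|=\max_h|\Pi_h|$ and $|\mathcal F|=\max_h|\mathcal F_h|$. Let $\mathcal C\subseteq\mathcal F_H$ be a known set containing $c^\star$. The choice $\mathcal C=\mathcal F_H$ is always valid.

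For the learned policy $\boldsymbol\pi$ and $h\in[H-1]$, define
$$\epsilon_h=\max_{g\in\mathcal F_{h+1}}\min_{f\in\mathcal F_h}\mathbb E_{(\mu_h^{\boldsymbol\pi}+\mu_h^\star)/2}\,|f-\Gamma_hg| .$$
The average inherent Bellman error of Sun et al. is $\epsilon'_{\rm be}=\max_h\epsilon_h$. It vanishes when the classes are *complete*, meaning that $\Gamma_h\mathcal F_{h+1}\subseteq\mathcal F_h$ for all $h\in[H-1]$. Our algorithm does not need to know these errors.

## 3 Algorithm

The algorithm, Calibrated FAIL, uses $2N$ demonstrations and $Hn$ episodes. It splits the demonstrations into two halves, with empirical means $\hat{\mathbb E}$ and $\hat{\mathbb E}'$. For a confidence level $\delta$, set
$$\beta=\frac{\log(24H|\mathcal F|^4/\delta)}{N},\qquad s=\sqrt{\frac{\log(4|\mathcal C|/\delta)}{N}},\qquad t=\sqrt{\frac{HK\log(8H|\Pi||\mathcal F|^2/\delta)}{n}},$$
$$\eta=sN,\qquad\lambda=\frac t{16K},\qquad\gamma=\frac{16t}H,\qquad\psi(z)=z+sz^2,\qquad\chi(z)=z-tz^2 .$$
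We assume $\beta\le1/4$ and $t\le1/2$, since otherwise every policy satisfies our bound. Then $s\le\sqrt\beta\le1/2$, and $\psi$ and $\chi$ are 2-Lipschitz on $[-1,1]$.

We first build a *target* for each discriminator from the demonstrations. We then build a *certificate* for each discriminator from the episodes. Each one-step policy is chosen to keep the certificates below the targets.

### 3.1 Learning Targets from Demonstrations

For a candidate cost $c$, the discriminators that matter are those close to the expert's value function for $c$. We therefore loosen the target of a discriminator according to how badly it predicts $c(x_H)$ along demonstrations.

For $y=\pm1$ and $f,z\in[-1,1]$, define
$$p_y(f)=\frac{2+yf}4,\qquad \ell(f,z)=-\sum_yp_y(z)\log p_y(f).$$
For $f,u,g,v\in[-1,1]$, define
$$r_y=\frac{p_y(g)\,p_y(u)}{p_y(f)\,p_y(v)},\qquad S=\sum_y(r_y-1)^2,\qquad\phi=\frac{r_{+1}-r_{-1}}4. \tag{1}$$
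When $f,u\in\mathcal F_h$ and $g,v\in\mathcal F_{h+1}$, these become functions of $(x_h,x_{h+1})$.

For $0\le h<H$, call $v\in\mathcal F_{h+1}$ *calibrated for $c$* if
$$\hat{\mathbb E}\big[(c(x_H)-v(x_{h+1}))\,\phi\big]\le\hat{\mathbb E}S/144+150\beta\qquad\text{for all }f,u\in\mathcal F_h,\ g\in\mathcal F_{h+1}. \tag{2}$$
Let $\hat{\mathcal C}$ be the set of $c\in\mathcal C$ that have a calibrated function at every step. For each such $c$, use the first half of the data to fix calibrated functions $v_1^c,\dots,v_H^c$. Take $v_H^c=c$, which is trivially calibrated, and put $v_0^c=0$. The targets $b_h^c$ are defined by
$$R_h^c(f)=\hat{\mathbb E}\big[\ell(f,c)-\ell(v_h^c,c)\big],\qquad b_h^c(f)=\hat{\mathbb E}'\psi(f)+R_h^c(f). \tag{3}$$

The next lemma compares the targets at consecutive steps. It involves the quantity
$$\xi_h^c=\hat{\mathbb E}'\big[\Delta_{v_{h+1}^c}+s\,\mathrm{Var}_hv_{h+1}^c\big],$$
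which is used only in the analysis.

**Lemma 3.1 (Targets).** There is an absolute constant $C_1$ such that, with probability at least $1-\delta/4$, we have $c^\star\in\hat{\mathcal C}$ and the following hold for every $c\in\hat{\mathcal C}$.

1. For $g\in\mathcal F_1$, $\;b_1^c(g)\ge\mathbb E_\rho g+\xi_0^c-C_1\beta$.
2. For $h\in[H-1]$, $f\in\mathcal F_h$ and $g\in\mathcal F_{h+1}$,
$$b_{h+1}^c(g)\ge b_h^c(f)+\xi_h^c-5\,\mathbb E_\star|f-\Gamma_hg|-C_1\beta .$$

The proof is in Appendix A. The only term of order $1/\sqrt N$ is $\xi_h^c$, and it does not depend on $g$. Maximizing over discriminators therefore costs only $O(\beta)$ per step, while the terms $\xi_h^c$ can be summed as a martingale.

### 3.2 Learning One Step Policy via Certificates

A certificate $U_h(f)$ is an upper confidence bound on $\mathbb E_{\mu_h^{\boldsymbol\pi}}\chi(f)$. To start, draw $n$ initial observations and let $U_1(f)$ be the sample mean of $f$ plus $2t$.

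Suppose $\pi_1,\dots,\pi_{h-1}$ and $U_h$ are fixed. Run $n$ episodes that follow these policies and take a uniform action at step $h$. Let $\hat{\mathbb E}_h$ denote their empirical mean. For $\pi\in\Pi_h$, $f\in\mathcal F_h$ and $g\in\mathcal F_{h+1}$, set
$$Z_{\pi,f,g}=K\pi(a_h|x_h)\big(\chi(g(x_{h+1}))-\chi(f(x_h))\big),$$
$$U_{h+1}^\pi(g)=\gamma+\min_{f\in\mathcal F_h}\Big\{U_h(f)+\hat{\mathbb E}_h\big[Z_{\pi,f,g}+\lambda Z_{\pi,f,g}^2\big]\Big\}. \tag{4}$$

Here $f$ acts as a control variate. When $\pi=\pi_h^\star$ and $f=\Gamma_hg$, the concavity of $\chi$ gives $Z$ a negative mean, which pays for its variance.

**Lemma 3.2 (Certificates).** Let $U_{h+1}=U_{h+1}^{\pi_h}$, where $\pi_h\in\Pi_h$ is any function of the data collected so far. With probability at least $1-\delta/4$, the following hold for all $h,f,g$.

1. $U_h(f)\ge\mathbb E_{\mu_h^{\boldsymbol\pi}}\chi(f)$.
2. $U_1(g)\le\mathbb E_\rho g+4t$.
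3. $U_{h+1}^{\pi_h^\star}(g)\le U_h(f)+3\,\mathbb E_{\mu_h^{\boldsymbol\pi}}|f-\Gamma_hg|+2\gamma$.

The proof is in Appendix B.

### 3.3 Calibrated Forward Adversarial Imitation Learning

It remains to combine the candidate costs. A hard maximum over $c$ could select the worst noise $\xi_h^c$ at every step. We use a soft maximum, which preserves the martingale structure.

**Algorithm 1 (Calibrated FAIL).**

1. Compute $\hat{\mathcal C}$ and the targets (3). If $\hat{\mathcal C}$ is empty, return any policy.
2. Compute $U_1$ from $n$ initial observations.
3. For $h=1,\dots,H-1$, collect $n$ episodes, compute (4), and set
$$\pi_h\in\arg\min_{\pi\in\Pi_h}\sum_{c\in\hat{\mathcal C}}\exp\Big(\eta\max_{g\in\mathcal F_{h+1}}\big[U_{h+1}^\pi(g)-b_{h+1}^c(g)\big]\Big),\qquad U_{h+1}=U_{h+1}^{\pi_h}.$$
4. Return $\boldsymbol\pi=(\pi_1,\dots,\pi_{H-1})$.

### 3.4 Analysis of Algorithm 1

**Theorem 3.3 (Sample Complexity of Calibrated FAIL).** Under Assumption 2.1, for any $\delta\in(0,1]$, Algorithm 1 uses $2N$ demonstrations and $m=Hn$ episodes. With probability at least $1-\delta$,
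$$J(\boldsymbol\pi)-J(\boldsymbol\pi^\star)\le10\sum_{h=1}^{H-1}\epsilon_h+4\sqrt{\frac{\log(4|\mathcal C|/\delta)}N}+C_1\frac{H\log(24H|\mathcal F|^4/\delta)}N+37H\sqrt{\frac{K\log(8H|\Pi||\mathcal F|^2/\delta)}m}.$$
In particular, for $\epsilon\in(0,1]$, the excess cost is at most $10H\epsilon'_{\rm be}+\epsilon$ with
$$N=O\Big(\frac{\log(2|\mathcal C|/\delta)}{\epsilon^2}+\frac{H\log(2H|\mathcal F|/\delta)}\epsilon\Big),\qquad m=O\Big(\frac{H^2K\log(2H|\Pi||\mathcal F|/\delta)}{\epsilon^2}\Big).$$

The proof is in Appendix C. As with FAIL, the output is a single Markov policy with $\pi_h\in\Pi_h$. The running time is polynomial in $|\Pi|,|\mathcal F|,H,N$ and $n$.

For $\epsilon\le1/H$, the number of demonstrations is $\tilde O(\log|\mathcal F|/\epsilon^2)$. This is the number needed just to estimate the expert's mean of every function in $\mathcal F_H$.

## 4 The Limits of ILfO

We now show that none of the three statistical terms can be improved by more than logarithmic factors. The learner may have unlimited computation and may output any randomized, history-dependent policy.

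**Theorem 4.1 (Lower Bound).** There is an absolute constant $c_0>0$ with the following property. Let $K\ge2$ and $N,m\ge1$, and put $D=\lceil\log_2(16(m+1))\rceil$. Let $H\ge30D$ and $L\ge\max\{2D,\,4\log_2(HK)\}$ be integers. Consider any algorithm that uses $N$ demonstrations and at most $m$ episodes.

Then there is an instance satisfying Assumption 2.1, with a deterministic optimal expert, complete and symmetric discriminator classes, and $|\Pi|,|\mathcal F|\le2^L$, on which with probability at least $1/15$ the output $\hat{\boldsymbol\pi}$ satisfies
$$J(\hat{\boldsymbol\pi})-J(\boldsymbol\pi^\star)\ge c_0\min\Big\{1,\ \sqrt{\frac LN}+\frac{HL}{D^2N}+H\sqrt{\frac{KL}{m\log(HK)}}\Big\}.$$
If the cost is known, the same bound holds without the term $\sqrt{L/N}$.

The proof is in Appendix D. The conditions ask only that $H$ and $L$ be at least logarithmic in the other parameters. In this range, Theorems 3.3 and 4.1 show that the minimax excess cost for complete classes is
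$$\tilde\Theta\Big(\min\Big\{1,\ \sqrt{L/N}+HL/N+H\sqrt{KL/m}\Big\}\Big).$$

Some restriction on $m$ is necessary. With exponentially many episodes, a learner can evaluate every policy sequence and match only the terminal distribution, which removes the term $HL/N$.

## 5 Case Study: Known Cost

In goal-reaching tasks the cost is often known, and demonstrations are needed only to guide exploration. The $1/\sqrt N$ term then disappears.

**Corollary 5.1 (Fast Rate for a Known Cost).** Let $\mathcal C=\{c^\star\}$. Run Algorithm 1 with $s=0$, choosing $\pi_h$ to minimize $\max_g[U_{h+1}^\pi(g)-b_{h+1}^{c^\star}(g)]$. Under Assumption 2.1, with probability at least $1-\delta$,
$$J(\boldsymbol\pi)-J(\boldsymbol\pi^\star)\le10\sum_h\epsilon_h+O\Big(\frac{H\log(2H|\mathcal F|/\delta)}N+H\sqrt{\frac{K\log(2H|\Pi||\mathcal F|/\delta)}m}\Big).$$

The proof is in Appendix E. The expert and the dynamics may both be stochastic. By Theorem 4.1, the statistical terms are again optimal up to logarithms.

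## 6 Discussion on Related Work

The closest work is Sun et al. (2019). From it we take the setting, the one-step uniform exploration, and the comparison with the expert's policy through Bellman backups. Forward training is due to Ross and Bagnell (2010). Song et al. (2024) use FAIL as the first phase of a hybrid RL algorithm, and their bound also scales as $H^5$.

A second line of work explores the environment by optimism. It includes state-only methods (Kidambi et al., 2021; Moulin et al., 2025) and methods with general function approximation (Xu et al., 2024; Li et al., 2026). Several of these need a horizon-free number of demonstrations for normalized costs. However, their episode bounds depend on an information gain, a linear dimension or an eluder-type coefficient, and Assumption 2.1 with completeness bounds none of these. Zhou et al. (2026) obtain fast rates under eluder conditions, for a regularized objective.

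When expert actions are available, Foster et al. (2024) give horizon-free bounds for log-loss behavior cloning. Viano et al. (2026) give a layer-wise algorithm that needs only value realizability, but it queries the expert. Rajaraman et al. (2020) and Swamy et al. (2022) split the demonstrations to improve on empirical moment matching, again using actions.

Several of our tools are adaptations of known ones:

- Summing conditional variances along the horizon follows Azar et al. (2013).
- Absorbing noise with a quadratic term is the offset technique of Liang et al. (2015). Zhou et al. (2026) use it in adversarial IL.
- The confidence bound in (4) is in the style of Catoni (2012).
- Test (2) is a form of multicalibration (Hébert-Johnson et al., 2018).
- Predicting costs with the log loss follows Foster and Krishnamurthy (2021).
- Exponential weights over candidate costs appear in Syed and Schapire (2007).

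In Theorem 4.1, the first term is a standard testing bound. The second combines the tree of Sun et al. with rare states, as in Rajaraman et al. (2020). The third combines a lock with undecodable observations, as in Sekhari et al. (2021), and a waiting construction, as in Domingues et al. (2021).

## 7 Conclusion and Future Work

We improved the guarantee of FAIL in both demonstrations and episodes, and showed that the new statistical rate is optimal up to logarithmic factors. The main step is a log-loss penalty that makes the leading sampling error common to all discriminators.

We do not know whether an oracle-efficient algorithm attains this rate. Our targets use whole demonstrations, whereas FAIL can also run on unlinked samples from each step, and the optimal rate for such data remains open. Finally, we treat terminal costs only, and we make no optimality claim for the approximation term.

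## A Proof of Lemma 3.1

We begin with a concentration lemma and a pointwise inequality for the log loss.

**Lemma A.1.** Let $\hat{\mathbb E}$ average $N$ independent copies of a variable $Z$ with $|Z|\le B$, and let $\iota>0$. Each of the following holds with probability at least $1-e^{-\iota}$:
$$\hat{\mathbb E}Z\le\mathbb EZ+\theta\,\mathbb EZ^2+\frac\iota{\theta N}\qquad\text{for fixed }0<\theta\le1/B, \tag{5}$$
$$\mathbb EZ\le\hat{\mathbb E}[Z+\theta Z^2]+\frac\iota{\theta N}\qquad\text{for fixed }0<\theta\le1/(2B). \tag{6}$$

*Proof.* For $|z|\le1$ we have $e^z\le1+z+z^2$, so $\mathbb Ee^{\theta Z}\le\exp(\theta\mathbb EZ+\theta^2\mathbb EZ^2)$. For $|z|\le1/2$ we have $e^{-z-z^2}\le1-z$, so $\mathbb Ee^{-\theta Z-\theta^2Z^2}\le e^{-\theta\mathbb EZ}$. In each case, multiply over the samples and apply Markov's inequality. ∎

**Lemma A.2.** Let $f,u,g,v,z\in[-1,1]$. With the notation (1), put $M=\sum_yp_y(v)(1-r_y)$. Then:

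(a) $\ell(g,z)-\ell(v,z)-\ell(f,z)+\ell(u,z)\ge S/72+M-(z-v)\phi$.

(b) $M=(f-g)A(f,u)$ for a function $A$ with $|A|\le1$ and $A(f,f)=0$.

(c) $S\le128$, $\;M^2\le S$, $\;\phi^2\le S/8$, and $(g-v-f+u)^2\le11S$.

*Proof.* Every $p_y$ lies in $[1/4,3/4]$, so $r_y\in[1/9,9]$. On this interval,
$$r-1-\log r=\int_1^r\frac{w-1}w\,dw\ge\frac{(r-1)^2}{18}.$$
The left side of (a) equals $-\sum_yp_y(z)\log r_y$, so it is at least $S/72+\sum_yp_y(z)(1-r_y)$. Substituting $p_y(z)=p_y(v)+y(z-v)/4$ proves (a).

For (b), use $\sum_yp_y(v)=\sum_yp_y(u)=1$ to write
$$M=\sum_y\big(p_y(f)-p_y(g)\big)\frac{p_y(u)}{p_y(f)}=(f-g)\cdot\frac14\sum_yy\,\frac{p_y(u)}{p_y(f)}.$$
Both ratios lie in $[1/3,3]$, and both equal 1 when $u=f$.

The first three bounds in (c) follow from $|r_y-1|\le8$, Jensen's inequality, and $(r_{+1}-r_{-1})^2\le2S$. For the last, expanding the products gives
$$g+u-f-v=4\sum_yy\big[p_y(g)p_y(u)-p_y(f)p_y(v)\big]=4\sum_yy\,(r_y-1)\,p_y(f)p_y(v).$$
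The right side is at most $\frac94\sqrt{2S}$ in absolute value. ∎

**The good event.** Let $\kappa=1/6400$. For all $0\le h<H$, $f,u\in\mathcal F_h$ and $g,v\in\mathcal F_{h+1}$, we require the following inequalities. Each is an instance of (5) with $\iota=N\beta$ and the stated $\theta$.

- **(E1)** $\mathbb E_\star S\le2\hat{\mathbb E}S+512\beta$. Take $Z=-S$ and $\theta=1/256$.
- **(E2)** $\hat{\mathbb E}M\ge\mathbb E_\star M-\mathbb E_\star S/576-576\beta$. Take $Z=-M$ and $\theta=1/576$.
- **(E3)** If $v=V_{h+1}^\star$, then $\hat{\mathbb E}[(c^\star-v)\phi]\le\mathbb E_\star S/288+144\beta$. Take $\theta=1/144$. The variable has mean zero by the Markov property, and its square is at most $S/2$.
- **(E4)** $\hat{\mathbb E}'\Delta_{g-v}\ge-\frac\kappa2\sigma_h^2(g-v)-2\beta/\kappa$. Take $\theta=\kappa/2$.
- **(E5)** $\hat{\mathbb E}'[g^2-(\Gamma_hg)^2-\mathrm{Var}_hv]\ge\sigma_h^2(g)-\sigma_h^2(v)-5\sqrt\beta$. Take $\theta=\sqrt\beta$. The variable is bounded by 2.
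- **(E6)** $\hat{\mathbb E}'|f-\Gamma_hg|\le2\mathbb E_\star|f-\Gamma_hg|+2\beta$. Take $\theta=1/2$.

There are at most $6H|\mathcal F|^4$ inequalities, so all hold with probability at least $1-\delta/4$. We work on this event.

**The true cost survives.** For $v=V_{h+1}^\star$, (E3) and (E1) give $\hat{\mathbb E}[(c^\star-v)\phi]\le\hat{\mathbb E}S/144+146\beta$. Hence $c^\star\in\hat{\mathcal C}$.

**The first half.** Fix $c\in\hat{\mathcal C}$, $f\in\mathcal F_h$ and $g\in\mathcal F_{h+1}$. Take $u=v_h^c$ and $v=v_{h+1}^c$. Apply Lemma A.2(a) with $z=c(x_H)$ together with test (2), and then apply (E1) and (E2):
$$R_{h+1}^c(g)-R_h^c(f)\ge\frac{\hat{\mathbb E}S}{144}+\hat{\mathbb E}M-150\beta\ge\frac{\mathbb E_\star S}{576}+\mathbb E_\star M-730\beta .$$
The function $f-u$ depends only on $x_h$, and the conditional mean is the best predictor in squared error. So Lemma A.2(c) gives $11\,\mathbb E_\star S\ge\sigma_h^2(g-v)$.

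By Lemma A.2(b), $\mathbb E_\star M=\mathbb E_\star[(f-\Gamma_hg)A(f,u)]\ge-\mathbb E_\star|f-\Gamma_hg|$. When $h=0$ we have $f=u=0$, so $M=0$. Therefore
$$R_{h+1}^c(g)-R_h^c(f)\ge\kappa\,\sigma_h^2(g-v)-\mathbf 1\{h\ge1\}\,\mathbb E_\star|f-\Gamma_hg|-730\beta. \tag{7}$$

**The second half.** By the definitions of $\psi$ and $\xi_h^c$,
$$\hat{\mathbb E}'[\psi(g)-\psi(\Gamma_hg)]-\xi_h^c=\hat{\mathbb E}'\Delta_{g-v}+s\,\hat{\mathbb E}'[g^2-(\Gamma_hg)^2-\mathrm{Var}_hv].$$
The map $\sigma_h$ is a seminorm, and $\sigma_h(g),\sigma_h(v)\le1$. Hence
$$s\big(\sigma_h^2(g)-\sigma_h^2(v)\big)\ge-2s\,\sigma_h(g-v)\ge-\tfrac\kappa2\sigma_h^2(g-v)-2s^2/\kappa .$$
With (E4), (E5) and $s\le\sqrt\beta$, this yields
$$\hat{\mathbb E}'[\psi(g)-\psi(\Gamma_hg)]\ge\xi_h^c-\kappa\,\sigma_h^2(g-v)-(4/\kappa+5)\beta. \tag{8}$$

**Combining the halves.** Add (7) and (8). The variance terms cancel. For $h=0$, use $R_0^c(0)=0$ and $\psi(\Gamma_0g)\ge\mathbb E_\rho g$ to obtain part 1. For $h\ge1$, (E6) gives
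$$\hat{\mathbb E}'\psi(\Gamma_hg)\ge\hat{\mathbb E}'\psi(f)-4\,\mathbb E_\star|f-\Gamma_hg|-4\beta,$$
and part 2 follows. One may take $C_1=739+4/\kappa$. The argument applies to any $s\in[0,\sqrt\beta]$. ∎

## B Proof of Lemma 3.2

Let $\iota=\log(8H|\Pi||\mathcal F|^2/\delta)$. Then $\gamma=\iota/(\lambda n)$ and $\iota/(tn)\le t$.

By (5) with $\theta=t$, applied to both signs, the initial sample mean of each $g\in\mathcal F_1$ is within $2t$ of $\mathbb E_\rho g$. This proves part 2. Since $\chi(z)\le z$, it also proves part 1 for $h=1$.

For $h\in[H-1]$, condition on the demonstrations and all earlier episodes. The new episodes are then i.i.d., with $x_h\sim\nu:=\mu_h^{\boldsymbol\pi}$. Write $Z=Z_{\pi,f,g}$ and $T=Z+\lambda Z^2$. We have $\lambda|Z|\le t/4\le1/8$, so $|T|\le\frac32|Z|$.

By (6) with $\theta=\lambda$,
$$\mathbb EZ\le\hat{\mathbb E}_hT+\gamma\qquad\text{for all }\pi,f,g. \tag{9}$$
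By (5) applied to $T$ with $\theta=\lambda$,
$$\hat{\mathbb E}_hT\le\mathbb EZ+4\lambda\,\mathbb EZ^2+\gamma\qquad\text{for }\pi=\pi_h^\star\text{ and all }f,g. \tag{10}$$
Altogether we have used at most $2H|\Pi||\mathcal F|^2$ events, so the failure probability is at most $\delta/4$.

Importance weighting gives $\mathbb EZ=\mathbb E_{\nu,\pi}\chi(g)-\mathbb E_\nu\chi(f)$, where $\mathbb E_{\nu,\pi}$ draws $x_h\sim\nu$ and $a_h\sim\pi$. Part 1 now follows from (4) and (9) by induction on $h$.

For part 3, let $\pi=\pi_h^\star$, $\tau^2=\mathbb E_\nu\mathrm{Var}_hg$ and $d=\mathbb E_\nu|f-\Gamma_hg|$. Since $\chi$ is 2-Lipschitz,
$$\mathbb EZ=\mathbb E_\nu[\chi(\Gamma_hg)-\chi(f)]-t\tau^2\le2d-t\tau^2,$$
$$\mathbb EZ^2\le4K\,\mathbb E_{\nu,\pi}(g-f)^2\le4K(\tau^2+2d).$$
Because $16K\lambda=t$, (10) gives $\hat{\mathbb E}_hT\le(2+2t)d+\gamma\le3d+\gamma$. Substituting this into (4) proves part 3. ∎

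## C Proof of Theorem 3.3

Define
$$\Phi_h^c=\max_{f\in\mathcal F_h}[U_h(f)-b_h^c(f)],\qquad W_h=\sum_{c\in\hat{\mathcal C}}e^{\eta\Phi_h^c}.$$
Let $w_h(c)=e^{\eta\Phi_h^c}/W_h$ for $h\ge1$, and let $w_0$ be uniform on $\hat{\mathcal C}$. Put
$$Y_h=\sum_{c\in\hat{\mathcal C}}w_h(c)\,e^{-\eta\xi_h^c},\qquad 0\le h<H,$$
with $Y_h=1$ if $\hat{\mathcal C}$ is empty.

**A supermartingale.** Let $\mathcal G_h$ be generated by three things: the first half of the demonstrations, the second half up to step $h$, and the episodes used to compute $U_1,\dots,U_h$.

The target $b_h^c$ uses the second half only at step $h$. By induction, $\pi_1,\dots,\pi_{h-1}$, $U_h$ and $w_h$ are $\mathcal G_h$-measurable, and the episodes in $\mathcal G_h$ were collected without using later steps of the second half. So given $\mathcal G_h$, the $N$ next observations of the second half are independent and follow the expert's transition kernel.

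Fix $c$ and write $v=v_{h+1}^c$, which is determined by the first half. Since $s|\Delta_v|\le1$, each trajectory of the second half satisfies
$$\mathbb E\big[e^{-s\Delta_v-s^2\mathrm{Var}_hv}\mid\mathcal G_h\big]\le(1+s^2\mathrm{Var}_hv)\,e^{-s^2\mathrm{Var}_hv}\le1 .$$
Multiplying over trajectories gives $\mathbb E[e^{-\eta\xi_h^c}\mid\mathcal G_h]\le1$, and hence $\mathbb E[Y_h\mid\mathcal G_h]\le1$. Also $Y_h$ is $\mathcal G_{h+1}$-measurable. By Markov's inequality, with probability at least $1-\delta/4$,
$$\prod_{h=0}^{H-1}Y_h\le4/\delta. \tag{11}$$

Next, $R_H^{c^\star}(c^\star)=0$ whenever $c^\star\in\hat{\mathcal C}$, so in that case $b_H^{c^\star}(c^\star)=\hat{\mathbb E}'\psi(c^\star)$. By (5) with $\theta=s$, with probability at least $1-\delta/4$,
$$\hat{\mathbb E}'\psi(c^\star)\le\hat{\mathbb E}'c^\star+s\le J(\boldsymbol\pi^\star)+3s. \tag{12}$$
From now on we assume (11), (12) and the conclusions of Lemmas 3.1 and 3.2. They hold together with probability at least $1-\delta$.

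**One step.** Let $e_0=4t+C_1\beta$, and let $e_h=10\epsilon_h+2\gamma+C_1\beta$ for $h\ge1$. Lemmas 3.1(1) and 3.2(2) give $\Phi_1^c\le e_0-\xi_0^c$. Hence $W_1\le|\mathcal C|\,e^{\eta e_0}Y_0$.

For $h\ge1$ and $g\in\mathcal F_{h+1}$, choose $f\in\mathcal F_h$ attaining the minimum in the definition of $\epsilon_h$. Then
$$3\,\mathbb E_{\mu_h^{\boldsymbol\pi}}|f-\Gamma_hg|+5\,\mathbb E_\star|f-\Gamma_hg|\le10\epsilon_h .$$
Lemmas 3.1(2) and 3.2(3) therefore give, for all $c\in\hat{\mathcal C}$ and all $g$,
$$U_{h+1}^{\pi_h^\star}(g)-b_{h+1}^c(g)\le\Phi_h^c-\xi_h^c+e_h. \tag{13}$$
Since $\pi_h^\star\in\Pi_h$ and $\pi_h$ minimizes the objective of Algorithm 1, we obtain $W_{h+1}\le W_h\,e^{\eta e_h}Y_h$.

**Summing over steps.** Iterating this bound and using (11),
$$\Phi_H^{c^\star}\le\frac{\log W_H}\eta\le\frac{\log(4|\mathcal C|/\delta)}\eta+\sum_{h=0}^{H-1}e_h\le s+36t+C_1H\beta+10\sum_h\epsilon_h .$$
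On the other hand, Lemma 3.2(1) and (12) give
$$\Phi_H^{c^\star}\ge U_H(c^\star)-b_H^{c^\star}(c^\star)\ge J(\boldsymbol\pi)-t-J(\boldsymbol\pi^\star)-3s .$$
Thus $J(\boldsymbol\pi)-J(\boldsymbol\pi^\star)\le10\sum_h\epsilon_h+4s+C_1H\beta+37t$, which is the stated bound. ∎

## D Proof of Theorem 4.1

We give one random instance for each of the three terms. This suffices, because the largest term is at least a third of the sum.

In each construction we specify a class $\mathcal F_h^+$ and set $\mathcal F_h=\mathcal F_h^+\cup-\mathcal F_h^+$. The function classes do not depend on the random parameters. Value realizability follows from completeness and $c^\star\in\mathcal F_H$. At steps where actions have no effect, $\Pi_h$ is a singleton.

In each case we show that the excess cost $G$ lies in $[0,a]$ and that $\mathbb EG\ge a/8$, for a suitable $a$. It follows that $\Pr(G\ge a/16)\ge1/15$, and so the same holds for some fixed instance.

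Actions are $0,\dots,K-1$. In D.1 and D.2, actions above 1 behave like action 0. In D.2 and D.3 there are absorbing observations $\mathsf 0$ and $\mathsf 1$, with known costs 0 and 1. They are the only observations at step $H$. Wherever they occur, every $f\in\mathcal F_h^+$ has $f(\mathsf 0)=0$ and $f(\mathsf 1)=1$.

### D.1 The term $\sqrt{L/N}$

Let $k=L-1$ and $\alpha=\frac18\min\{1,\sqrt{k/N}\}$. Draw $\theta$ uniformly from $\{0,1\}^k$.

The first observation $j$ is uniform on $[k]$. Action $y\in\{0,1\}$ leads to $(j,y)$ with probability $\frac12+\alpha$, and otherwise to $(j,1-y)$. These observations are absorbing. The cost is $c_\theta(j,y)=\mathbf 1\{y\ne\theta_j\}$, and the expert plays $\theta_j$.

Let $\Pi_1=\{0,1\}^{[k]}$ and $\mathcal F_1^+=\{\frac12\pm\alpha\}^{[k]}$. For $h\ge2$, let $\mathcal F_h^+=\{c_{\theta'}:\theta'\in\{0,1\}^k\}$. These classes are complete and meet the size bound.

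The dynamics do not depend on $\theta$, so episodes add no information about it. Flipping $\theta_j$ changes the law of the demonstrations by KL divergence at most $\frac Nk\cdot\frac{64}3\alpha^2\le\frac13$. By Pinsker's inequality, the total variation distance is below $1/2$. So the learner plays the wrong action at $j$ with probability at least $1/4$. A wrong action costs $2\alpha$, and the claim holds with $a=2\alpha$.

### D.2 The term $HL/(D^2N)$

**Construction.** Let
$$B=\lfloor(H-1)/D\rfloor,\qquad k=\lfloor L/(2D)\rfloor,\qquad p=\min\{1/(kB),\,1/(2N)\}.$$
Divide the first $BD$ steps into $B$ blocks of length $D$. Each block contains $k$ trees, and each tree has an independent uniform secret in $\{0,1\}^D$.

Inside a tree, the observation is the tree's name together with the actions taken since its root. After $D$ actions, the process moves to $\mathsf 0$ if those actions spell the secret, and to $\mathsf 1$ otherwise. At every node of depth $i$, the expert plays bit $i+1$ of the secret.

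Blocks $b<B$ also contain a waiting observation. The initial distribution gives mass $p$ to each root of block 1, mass $(B-1)kp$ to waiting, and the rest to $\mathsf 0$. At the end of block $b$, waiting leads to each root of block $b+1$ with probability $1/(k(B-b))$. In all other cases it persists. Thus each tree is entered with probability $p$, whatever the actions, and an episode enters at most one tree.

**Function classes.** Let $\Pi_h$ contain the $2^k$ policies that choose one bit per tree. For a step $h$ in block $b$, let $\mathcal F_h^+$ contain all functions $f$ such that:

- on the step-$h$ nodes of each tree, $f$ is $\{0,1\}$-valued and has at most one zero;
- if $b<B$, the value at the waiting observation is a multiple of $1/(k(B-b))$ in $[0,1]$.

Backups preserve the first property, because a node has only one parent and only one node of the last depth leads to $\mathsf 0$ under the expert. They also preserve the second. This is clear inside a block, and at the end of block $b$,
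$$\Gamma_hg(\text{wait})=\frac{\sum_{\text{roots}}g(\text{root})+k(B-b-1)\,g(\text{wait})}{k(B-b)}$$
has an integer numerator. So the classes are complete. Their size satisfies $|\mathcal F_h|\le2kB\,2^{kD}\le2^k\cdot H\cdot2^{L/2}\le2^L$.

**Analysis.** Fix a tree. With probability at least $1-Np\ge1/2$, no demonstration enters it. Given this event, its secret is uniform and independent of the demonstrations.

Consider the training episodes, followed by one evaluation episode conditioned to enter this tree. Until the secret is spelled, this run agrees with a run in which the tree always leads to $\mathsf 1$. The latter run tries at most $m+1$ strings, and they are independent of the secret. So the secret is spelled with probability at most $(m+1)2^{-D}\le1/16$.

The expert has cost 0. Summing over trees gives $\mathbb EG\ge\frac{15}{32}kBp$, while $G\le kBp$ always. The claim holds with
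$$a=kBp\ge\min\Big\{1,\frac{HL}{16D^2N}\Big\}.$$

### D.3 The term $H\sqrt{KL/(m\log(HK))}$

In this instance the expert passes through a lock that the learner cannot open. The learner could reach the same value in a second stage, but only by solving many bandit problems with one pull per episode. Set
$$B=H-D-1,\qquad k=\Big\lfloor\frac L{2\log_2(HK)}\Big\rfloor,\qquad\alpha=\min\Big\{\frac14,\ \frac B{64}\sqrt{\frac{k(K-1)}m}\Big\},$$
and let $q_l=1-(1-1/B)^{B-l}$. Since $D\ge5$, we have $B\ge\max\{128,H/2\}$. Also $q_0\ge1-1/e>5/8$.

**The lock.** Let $Q=8(N+m+1)^2$. Draw a uniform key in $\{0,1\}^D$, and draw independent fair bits $\omega_h(z)$ for $h\in[D]$ and $z\in[Q]$.

Each trajectory starts with a uniform seed $z\in[Q]$. At step $h\le D$, the observation is $(z,\ \omega_h(z)\oplus I_h)$, where $I_h$ indicates that all earlier actions matched the key. For fixed $\omega$, the observation determines $I_h$, so the process is Markov.

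If all $D$ actions match, the lock *opens*. The process then moves to $\mathsf 1$ with probability $\frac12-\alpha q_0$, and otherwise to $\mathsf 0$. If the lock does not open, the second stage begins.

**The second stage.** Layer $l\in[B]$ is step $D+l$. On entering a layer, the observation $(j,i)$ is drawn uniformly from $[k]\times[B]$. Action 0 moves to the next layer. From layer $B$, it moves to $\mathsf 0$ or $\mathsf 1$ with equal probability.

Any other action *exits* to $\mathsf 0$ or $\mathsf 1$. Call $(l,j)$ a *cell*. An *arm* of a cell is a pair consisting of a position $i$ and a nonzero action, so each cell has $A_0=B(K-1)$ arms. Each cell has one special arm, drawn independently and uniformly. An exit on the special arm is a *win*, and it leads to $\mathsf 1$ with probability $\frac12-\alpha$. Every other exit leads to $\mathsf 1$ with probability $\frac12$.

The expert plays the key in the lock. In the second stage it plays the special arm when that arm is available, and action 0 otherwise. A special position appears with probability $1/B$ in each layer, so no policy wins the second stage with probability above $q_0$. Hence the expert is optimal, $G\in[0,\alpha]$, and
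$$G\ge\alpha\big(q_0-\Pr\nolimits_{\hat{\boldsymbol\pi}}(\text{open or win})\big). \tag{14}$$

**Function classes.** In the lock, $\Pi_h$ contains the constant actions 0 and 1, and $\mathcal F_h^+$ contains only the constant $\frac12-\alpha q_0$.

In layer $l$, $\Pi_h$ contains the $A_0^k$ policies that select one arm per cell. The class $\mathcal F_h^+$ contains the $B^k$ functions that equal $\frac12-\alpha$ at one position in each cell and $\frac12-\alpha q_l$ at the other positions.

Every such function has mean $\frac12-\alpha q_{l-1}$ over the layer. Therefore $\Gamma_hg=V_h^\star\in\mathcal F_h^+$ for every $h$ and every $g\in\mathcal F_{h+1}^+$, so the classes are complete. The choice of $k$ gives the size bound.

**Removing the lock.** Consider the demonstrations, the training episodes and one evaluation episode. Define a reference experiment in which every masked bit is a fresh fair coin and the lock never opens for the learner.

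As long as the seeds are distinct, each bit $\omega_h(z)$ is used by only one trajectory, so the real masked bits are also fresh fair coins. The two experiments can thus be coupled to agree unless two seeds coincide or the learner plays the key. The first event has probability at most $(N+m+1)^2/(2Q)=1/16$. The reference transcript is independent of the key, so the second has probability at most $(m+1)2^{-D}\le1/16$. Consequently
$$\Pr(\text{open or win})\le\Pr\nolimits_{\rm ref}(\text{win})+1/8, \tag{15}$$
where both events refer to the evaluation episode.

**Bounding the chance of a win.** We now work in the reference experiment, where the demonstrations are independent of the special arms. Include the algorithm's randomness in the training transcript.

For an arm $e$, let $w(e)$ be $kB$ times the probability, given the transcript, that the evaluation episode exits on $e$. This is a function of the transcript alone. Each observation of a layer appears with probability at most $1/(kB)$, so $w(e)\le1$. The sum of $w$ over all arms of all cells is at most $kB$.

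Let $\tau=8m/(kB)$. Call a cell *light* if training exits from it at most $\tau$ times and its arms satisfy $\sum_ew(e)\le8$. Each episode exits at most once, so at most a quarter of the $kB$ cells are not light. Thus
$$\Pr\nolimits_{\rm ref}(\text{win})\le\frac14+\max_{\text{cells}}\mathbb E\big[w(\text{special arm})\,\mathbf 1\{\text{light}\}\big].$$

Fix a cell, and fix the special arms of all other cells. Let $\mathbb P_0$ be the law of the transcript when this cell has no special arm. Let $\mathbb P_e$ be its law when $e$ is special but the bias applies only during the first $\lfloor\tau\rfloor$ exits from the cell. This truncation does not change the probability of any transcript in which the cell is light.

We have $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12-\alpha))\le4\alpha^2$, so the chain rule gives $\sum_e\mathrm{KL}(\mathbb P_0\|\mathbb P_e)\le4\alpha^2\tau$. By the inequalities of Pinsker and Jensen,
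$$\frac1{A_0}\sum_e\mathbb E_e\big[w(e)\mathbf 1\{\text{light}\}\big]\le\frac8{A_0}+\sqrt{\frac{2\alpha^2\tau}{A_0}}\le\frac1{16}+\frac1{16}.$$
Hence $\Pr_{\rm ref}(\text{win})\le3/8$. By (14) and (15), $\mathbb EG\ge\alpha(5/8-1/2)=\alpha/8$. The claim holds with $a=\alpha$, which is at least a constant multiple of $\min\{1,H\sqrt{KL/(m\log(HK))}\}$. ∎

## E Proof of Corollary 5.1

Lemmas 3.1 and 3.2 apply with $s=0$, and we work on their good events. We drop the superscript $c^\star$. By (13) and the new choice of $\pi_h$, we have $\Phi_{h+1}\le\Phi_h-\xi_h+e_h$. As before, $\Phi_1\le e_0-\xi_0$. Therefore
$$J(\boldsymbol\pi)-t-\hat{\mathbb E}'c^\star\le\Phi_H\le\sum_{h=0}^{H-1}e_h-\sum_{h=0}^{H-1}\hat{\mathbb E}'\Delta_{v_{h+1}} .$$
Telescoping gives $\hat{\mathbb E}'c^\star-J(\boldsymbol\pi^\star)=\sum_h\hat{\mathbb E}'\Delta_{V_{h+1}^\star}$. Applying (E4) to the pair $(v_{h+1},V_{h+1}^\star)$, we obtain
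$$J(\boldsymbol\pi)-J(\boldsymbol\pi^\star)\le t+\sum_he_h+\frac\kappa2\sum_h\sigma_h^2(V_{h+1}^\star-v_{h+1})+\frac{2H\beta}\kappa .$$

It remains to bound the variances. Sum (7) over $h$, taking $g=V_{h+1}^\star$, with $f=V_h^\star$ for $h\ge1$ and $f=0$ for $h=0$. The Bellman errors vanish, and the left side telescopes to $R_H(c^\star)-R_0(0)=0$. Thus
$$\kappa\sum_h\sigma_h^2(V_{h+1}^\star-v_{h+1})\le730H\beta .$$
It follows that $J(\boldsymbol\pi)-J(\boldsymbol\pi^\star)\le10\sum_h\epsilon_h+37t+O(H\beta)$. ∎
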